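# Impostor Policies: The Sample Cost of Preserving Bellman's Principle of Optimality

Claude

*Autonomous unpublished manuscript*

In 2019, Naik et al. [1] described what reinforcement learning needs from an objective function:

> *Such an objective should be a function that quantifies the performance of each policy by a single number, so that any policy can be compared with any other …*

Bellman's principle of optimality [2] asks for good decisions throughout an episode, and it is not obvious which single number measures this. The start-state objective, $\rho(\pi)=\mathbf E[\sum_t\gamma^tR_t\mid\pi]$, shrinks a mistake at time $t$ by $\gamma^t$. Thomas et al. [3] therefore proposed the classical objective, $f(\pi)=\sum_sd_\pi(s)v_\pi(s)$, where $d_\pi$ is the undiscounted on-policy distribution. They noted that $f$ can favor unreasonable policies, and that a fixed distribution repairs this but is hard to sample. This leaves open whether some other objective is both easy to estimate and sensitive to late mistakes. We show that none is, and we determine what the cheapest sensitive objective costs.

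We consider Markov decision processes (MDPs) with two actions, $\pm1$, rewards in $[-1,1]$, and $\gamma\in(0,1)$. The states form layers $0,\dots,h-1$, each with $N$ states. Episodes begin in layer $0$, and each transition leads to the next layer or to the terminal absorbing state. A policy is *optimal* if $v_\pi=v^*$ in every state. The amount by which $\pi$ violates the principle of optimality at time $t$ is

$$\Delta_t(\pi)=\mathbf E\big[v^*(S_t)-v_\pi(S_t)\,\big|\,\pi\big].$$

A *score* is a randomized algorithm that receives a complete description of a policy, interacts with the unknown MDP for $n\ge1$ episodes, and outputs a real number $Z(\pi)$. It may explore adaptively and need not follow $\pi$. Any estimator of any objective function, biased or not, is a score. We call a score *faithful* for $(t,\epsilon)$ if, in every MDP, two independent runs satisfy

$$\Pr\big(Z(\pi^*)>Z(\pi)\big)\ge\tfrac34\quad\text{whenever $\pi^*$ is optimal and }\Delta_t(\pi)\ge\epsilon .$$

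This places no requirement on how two suboptimal policies are ranked, even if one dominates the other. Let $n^*$ be the least $n$ for which a faithful score exists.

Our first result, proved in the supplementary material, concerns large state spaces. Let $\gamma\ne\frac12$, $0<\epsilon\le(1-\gamma)^2/15$, $0\le t<h$, and $n_0=\epsilon^{-2}\max\{\gamma,\frac12\}^{-2t}$. If $N\ge hn_0^2$, then

$$n^*=\Theta\Big(\epsilon^{-2}\max\{\gamma,\tfrac12\}^{-2t}\Big),\tag{1}$$

with constants that depend only on $\gamma$. (At $\gamma=\frac12$ our lower bound loses a factor of $(t+1)^2$.) For $\gamma>\frac12$, this rate is attained by averaging discounted returns. So, *in the worst case, no objective detects late mistakes with fewer episodes than $\rho$ does*, up to a constant factor. For $\gamma<\frac12$, the rate is attained by the other option discussed in [3], a fixed state distribution.

The lower bound comes from an MDP in which the optimal policy has an *impostor*: a policy with $\Delta_k\ge\epsilon$ for every $k\ge t$ that produces almost the same data, however the score explores. Late in the episode, the impostor errs in a random minority of states, which resembles correct play in a less generous environment. This leaves a visible loss along its recommended actions. Earlier disagreements between the two policies spread that loss over all $2^t$ ways of following or ignoring the recommendations.

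The example does not rely on tied actions. For every $\lambda\in(\max\{\gamma,\frac12\},1)$ and $0<\epsilon\le(1-\gamma)(1-\lambda)/15$, a faithful score needs

$$\Omega\Big(\min\big\{\epsilon^{-2}\lambda^{-2t},\ \sqrt{N/h}\big\}\Big)\tag{2}$$

episodes, even if $|q^*(s,1)-q^*(s,-1)|$ is promised to exceed a positive constant in every nonterminal state. Both constants depend only on $\gamma$ and $\lambda$.

For long horizons, it is cheaper to exploit repeated visits to states, but the cost is then nearly linear in $N$. Fix $\gamma$ and $0<\epsilon\le1/60$. If $\log_2N+2\log_{1/\gamma}N\le t<h\le N$, then, as $N\to\infty$,

$$n^*=\Theta\big(N/\log N\big).\tag{3}$$

Each lower bound uses a policy with $\Delta_k\ge\epsilon$ for all $k\ge t$. With $t=\lfloor h/2\rfloor$, the bounds therefore cover objectives that only need to penalize policies with $\sum_sd_\pi(s)(v^*(s)-v_\pi(s))\ge\epsilon/2$. They also extend to unbiased gradient estimators, so a method cannot avoid them by never evaluating its objective.

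The cost comes entirely from assigning each policy its own number. Consider instead the comparison

$$\sum_s\big(\Pr(S_t{=}s\mid\pi)+\Pr(S_t{=}s\mid\pi')\big)\big(v_\pi(s)-v_{\pi'}(s)\big).$$

It is antisymmetric, and it is at least $\Delta_t(\pi')$ when $\pi$ is optimal. Each of its four terms has an unbiased estimate from one episode that follows one policy before time $t$ and one policy afterward. Hence $O(\epsilon^{-2}(1-\gamma)^{-2})$ episodes identify the optimal member of such a pair, for every $t$ and $N$.

The closest earlier results concern particular quantities. Nota and Thomas [4] showed that the policy gradient update without its $\gamma^t$ factor need not be a gradient. Naik et al. [1] argued against the standard discounted objectives for continuing tasks. Sutton and Barto [5, Section 11.6] showed that the Bellman error is not learnable from features, and Duan et al. [6] showed that minimizing it requires $\Omega(\sqrt{|\mathcal S|})$ batch samples. Our bounds hold for all objectives at once and permit exploration. Hiding a small MDP behind random state labels is an established technique [6, 7]. The moment matching behind (3) follows Wu and Yang [8] and Aliakbarpour et al. [9], and its upper bound uses known estimators of $\ell_1$ distance [10, 11]. To our knowledge, the impostor construction and the resulting bounds are new.

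These are worst-case limits on scoring policies, and they do not show that learning a good policy is hard. Several questions remain: **1)** What is $n^*$ between the regimes of (1) and (3)? **2)** Does (3) hold with a constant action gap? Our proof of it uses nearly tied actions. **3)** Do entropy-regularized optimal policies have impostors? **4)** Our hard policies are random tables. Which compact policy classes admit cheap faithful objectives?

---

[1] A. Naik, R. Shariff, N. Yasui, H. Yao, and R. S. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.

[2] R. Bellman. The theory of dynamic programming. *Bulletin of the AMS*, 1954.

[3] P. S. Thomas, S. M. Jordan, Y. Chandak, C. Nota, and J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv:1906.03063, 2019.

[4] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

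[5] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. Second edition, MIT Press, 2018.

[6] Y. Duan, C. Jin, and Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. arXiv:2103.13883, 2021.

[7] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919, 2021.

[8] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[9] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. arXiv:1907.03182, 2019.

[10] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[11] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

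[12] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

---

# Supplementary Material

The proofs have six parts: **(a)** a bound on how often one score can exceed another, **(b)** the impostor, **(c)** the lower bounds in (1) and (2), **(d)** the lower bound in (3), **(e)** the upper bounds, and **(f)** the extension to gradients.

For each lower bound, we draw a random MDP together with deterministic policies $\pi_1$ (optimal) and $\pi_2$ (the impostor). *Run $i$* is the run of the score on $\pi_i$, and $Z_i$ is its output. We write $\mathrm{TV}$ for the total variation distance between laws.

**(a) Comparing two scores.** Similar laws for $Z_1$ and $Z_2$ would not suffice, since the random MDP correlates the two outputs. The following lemma controls this correlation. In it, $B_i(s)$ will be $\pi_i(s)$, and $C_i(s)$ will be whatever else run $i$ can learn about $s$, which is usually nothing ($\emptyset$).

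**Lemma 1.** *Let the tuples $(B_1(s),C_1(s),B_2(s),C_2(s))$ be independent across finitely many $s$. Suppose that $B_1(s)$ and $B_2(s)$ are independent uniform signs, and that for $i=1,2$, almost surely,*

$$\Pr\big(C_i(s)\ne\emptyset\mid B_1(s),B_2(s),C_{3-i}(s)\big)\le b\le\tfrac12 .$$

*If $Y_i$ is a real function of $(B_i(s),C_i(s))_s$ and independent private randomness, then*

$$\Pr(Y_1>Y_2)\le\tfrac{17}{32}+\mathrm{TV}(Y_1,Y_2)+40\sqrt b .$$

*Proof.* The maximal correlation of two random elements is the supremum of $\mathbf E[\phi\psi]$, where $\phi$ is a function of the first, $\psi$ is a function of the second, and both have mean zero and variance one. Fix $s$ and take such functions $\phi(B_1,C_1)$ and $\psi(B_2,C_2)$.

Let $E_i=\{C_i\ne\emptyset\}$, $\phi_0=\phi(B_1,\emptyset)$, and $\psi_0=\psi(B_2,\emptyset)$. Each value $(\pm1,\emptyset)$ has probability at least $\frac14$, so $|\phi_0|,|\psi_0|\le2$. By Cauchy–Schwarz,

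$$\mathbf E\big[|\phi\psi|\mathbf 1_{E_i}\big]\le\sqrt b,\qquad|\mathbf E\phi_0|=\big|\mathbf E[(\phi_0-\phi)\mathbf 1_{E_1}]\big|\le2b+\sqrt b\le3\sqrt b,$$

and likewise $|\mathbf E\psi_0|\le3\sqrt b$. Outside $E_1\cup E_2$ we have $\phi\psi=\phi_0\psi_0$. Since $\phi_0$ and $\psi_0$ are independent,

$$|\mathbf E[\phi\psi]|\le2\sqrt b+9b+8b\le20\sqrt b .$$

Witsenhausen [12] showed that, for independent pairs, the maximal correlation between the sequence of first coordinates and the sequence of second coordinates equals the largest maximal correlation of a single pair. The bound $20\sqrt b$ therefore holds for $Y_1$ and $Y_2$, with their private randomness included.

Let $G$ be the distribution function of $Y_2$. Independently for each $i$, draw $U_i$ uniformly from $[G(Y_i^-),G(Y_i)]$. Then $U_2$ is uniform on $[0,1]$, $\mathrm{TV}(U_1,U_2)\le\mathrm{TV}(Y_1,Y_2)$, and $Y_1>Y_2$ implies $U_1\ge U_2$. Thus

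$$\begin{aligned}
\Pr(Y_1>Y_2)&\le\sum_{j=0}^{15}\Pr\Big(U_2\in\big[\tfrac j{16},\tfrac{j+1}{16}\big],\ U_1\ge\tfrac j{16}\Big)\\
&\le\sum_{j=0}^{15}\Big[\tfrac1{16}\big(1-\tfrac j{16}+\mathrm{TV}(Y_1,Y_2)\big)+20\sqrt b\cdot\tfrac14\cdot\tfrac12\Big],
\end{aligned}$$

because the indicators of the two events have standard deviations at most $\frac14$ and $\frac12$. The last sum is the stated bound. ∎

**(b) The impostor.** Fix $\lambda\in[\gamma,1)$ and $0<\epsilon\le(1-\gamma)(1-\lambda)/15$. Define

$$m_k=\sum_{j=0}^{t-k}\lambda^j2^{-(t-k-j)},\qquad\beta_k=\frac{\lambda^{t-k}}{3m_k}\qquad(0\le k\le t),$$

$$c_k=\frac{m_{k+1}}{2m_k},\qquad\alpha_k=\Big(1-\frac\gamma{2\lambda}\Big)\beta_k\qquad(0\le k<t).$$

For $k<t$ we have $m_k=m_{k+1}/2+\lambda^{t-k}$ and $m_{k+1}\ge\lambda^{t-k}$. It follows that

$$c_k=1-3\beta_k\ge\tfrac13,\qquad0<\alpha_k<\beta_k\le\tfrac29,\qquad c_k\beta_{k+1}=\frac{\beta_k}{2\lambda}.\tag{4}$$

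Also define

$$z=\frac1{3\sum_{j=0}^{h-t-1}\gamma^j},\qquad\ell=\frac\epsilon{2z},\qquad\delta_k=2\ell m_{k+1},\qquad\ell_k=\ell+\sum_{j=k}^{t-1}\delta_j .$$

Since $(1-\gamma)/3\le z\le\frac13$ and $\sum_km_k\le2/(1-\lambda)$, we have $\ell_0\le5\ell/(1-\lambda)\le\frac12$.

Each state independently receives a hidden *type*. The type is $X$ with probability $\frac12$, and each of $T$, $+1$, and $-1$ with probability $\frac16$. Each $\pi_1(s)$ is an independent uniform sign. We set $\pi_2(s)=-\pi_1(s)$ if $s$ has type $X$, and $\pi_2(s)=\pi_1(s)$ otherwise. The two policies are then independent, and either one alone is independent of the types.

Moving to a type means moving to a uniformly random state of that type in the appropriate layer. (If some layer lacks a type, the MDP is arbitrary. Part **(c)** accounts for this event.) Moving to the *track* in layer $k$ means moving to type $X$ or $T$, where $X$ has probability $\delta_k/\ell_k$ if $k<t$, and $z/(\frac12+z)$ if $k\ge t$. An episode starts on the track with probability $\ell_0$, and otherwise at a uniformly random sign type.

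Rewards are $r=\pm1$. For action $a$ in state $s$, let $p=a\pi_1(s)$. In layer $k<t$ the dynamics are as follows, where $\sigma'=\pm1$ denotes a sign type in the next layer.

| Type | Reward and next type |
|---|---|
| $\sigma=\pm1$ | $\Pr(r,\sigma')=\frac14\big[1+(\beta_k+\sigma\alpha_k)pr+\sigma\sigma'c_k(1+\beta_kr)\big]$ |
| $T$, $p=1$ | $\Pr(r)=\frac12(1+\beta_kr)$, then an independent move to the track |
| $T$, $p=-1$ | $\Pr(r,\sigma')=\frac14(1-\beta_kr)$ |
| $X$, $p=1$ | $\Pr(r,\sigma')=\frac14(1+\beta_kr)$ |
| $X$, $p=-1$ | $\Pr(r,\sigma')=\frac14\big[(1+\beta_kr)(1+\frac{\sigma'}2)-\frac{\alpha_k}{2c_k}r\big]$ |

Each row sums to one. By (4), the first bracket is at least $1-3\beta_k-c_k=0$. The last bracket is nonnegative because $\alpha_k/(2c_k)\le\frac13$.

In layers $k\ge t$, type $\sigma$ has mean reward $(\frac12+\sigma z)p$ and moves to type $\sigma$. Types $T$ and $X$ have mean reward $(\frac12+z)p$ and move to the track. These moves are independent of the action and the reward. The episode ends after layer $h-1$.

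We first check by backward induction that $\pi_1$ is optimal. In layers $k\ge t$, choosing $p=1$ is better by at least $\frac13$. In layer $t$, type $\sigma$ has value $u_t+\sigma\beta_t$, where $u_t=\frac12\sum_{j<h-t}\gamma^j$ and $\beta_t=\frac13$, and the track has value $u_t+\beta_t$.

Now let $k<t$ and $u_k=\beta_k+\gamma u_{k+1}$. Suppose that in layer $k+1$, type $\sigma$ has optimal value $u_{k+1}+\sigma\beta_{k+1}$ and the track has optimal value at least $u_{k+1}$. Indexing actions by $p$ and using (4),

$$\begin{aligned}
q^*(\sigma,p)&=(\beta_k+\sigma\alpha_k)p+\gamma(u_{k+1}+\sigma c_k\beta_{k+1}),\quad\text{so}\quad q^*(\sigma,1)=u_k+\sigma\beta_k,\\
q^*(T,1)&\ge u_k,\qquad q^*(T,-1)=u_k-2\beta_k,\\
q^*(X,1)&=u_k,\qquad q^*(X,-1)=u_k-\frac{\alpha_k}{2c_k}+\frac{\gamma\beta_{k+1}}2=u_k-(\lambda-\gamma)\beta_{k+1}.
\end{aligned}$$

So $p=1$ is optimal for every type, and the induction continues.

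If $\lambda>\max\{\gamma,\frac12\}$, then $\beta_k\ge\frac13(1-\frac1{2\lambda})$ for all $k\le t$. Every action gap is then at least

$$\tfrac13\big(1-\tfrac1{2\lambda}\big)\min\{\gamma/\lambda,\ \lambda-\gamma\}>0.\tag{5}$$

Before layer $t$, the policy $\pi_2$ stays on the track until it meets type $X$. It therefore reaches the track in layer $t$ with probability $\ell_0\prod_{k<t}(\ell_{k+1}/\ell_k)=\ell$. From then on it loses at least $2(\frac12+z)$ in every state of type $X$. Hence

$$\Delta_k(\pi_2)\ge2z\ell=\epsilon\qquad(t\le k<h).$$

We next compare what the two runs observe, ignoring state labels for now. In run $i$, call $g=a\pi_i(s)$ the *relative action*. Thus $g=p$, except that $g=-p$ at type $X$ in run 2. The *view* from a type in layer $k$ is the function giving the probability of the rewards $(r_k,\dots,r_{h-1})$ when the relative actions are fixed to $(g_k,\dots,g_{h-1})$.

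Sign types never lead to type $X$, so their views are the same in both runs. Write the view from type $\sigma$ as $O_k+\sigma H_k$. Views are nonnegative, so $|H_k|\le O_k$ pointwise. For $k<t$, writing $g=g_k$ and $r=r_k$, the table gives

$$H_k=\frac{\alpha_kgr}2\,O_{k+1}+c_k\frac{1+\beta_kr}2\,H_{k+1}.\tag{6}$$

Let $V_k^i$ be the view from the track in run $i$, and let $D_k=\ell_k(V_k^1-V_k^2)$. We claim that

$$D_k=2\ell m_kH_k\qquad(0\le k\le t).\tag{7}$$

From layer $t$ onward, rewards on the track are independent. Their means are $(\frac12+z)g$ in run 1 and $(\frac12-z)g$ in run 2. So $V_t^1=O_t+H_t$ and $V_t^2=O_t-H_t$, which proves (7) for $k=t$.

For $k<t$, the induction hypothesis says that $D_{k+1}=\delta_kH_{k+1}$. Type $T$ has weight $\ell_k-\delta_k=\ell_{k+1}$, and it contributes to $D_k$ only when $g=1$. Type $X$ has weight $\delta_k$, and its two rows are exchanged between the runs. Therefore

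$$\begin{aligned}
D_k&=\mathbf 1_{\{g=1\}}\frac{1+\beta_kr}2D_{k+1}+\delta_kg\Big[\frac{\alpha_kr}{4c_k}O_{k+1}-\frac{1+\beta_kr}4H_{k+1}\Big]\\
&=\delta_k\Big[\frac{\alpha_kgr}{4c_k}O_{k+1}+\frac{1+\beta_kr}4H_{k+1}\Big]\\
&=\frac{\delta_k}{2c_k}H_k=2\ell m_kH_k .
\end{aligned}$$

The second line uses $\frac12\mathbf 1_{\{g=1\}}-\frac g4=\frac14$, which is where the discrepancy is split evenly between the two relative actions. The third line uses (6). This proves (7).

The view of a whole episode in run $i$ is $P_i=(1-\ell_0)O_0+\ell_0V_0^i\ge O_0/2$. By (7),

$$|P_1-P_2|\le2\ell m_0O_0\le\xi P_2\quad\text{pointwise, where}\quad\xi=\frac{6\epsilon m_0}{1-\gamma}.\tag{8}$$

**(c) The lower bounds in (1) and (2).** We show that state labels do not help when $N$ is large. Let $b=10^{-6}$. In this part, $O(\cdot)$ hides only absolute constants. We may assume $n\le bN/24$, since otherwise (10) below already holds.

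Give every state an independent Poisson clock of rate $b$ for each run. When run $i$ moves to a given type in a given layer for the $j$th time, send it to the owner of the $j$th ring among its clocks for that type and layer. These states are independent and uniform, as the MDP requires.

Let $C_i(s)$ record the type of $s$ and its run-$i$ ring times in $[0,1]$, with $C_i(s)=\emptyset$ if there are no such rings. Let $Y_i=Z_i$ if run $i$ needs only rings in $[0,1]$, and let $Y_i=0$ otherwise. The type of $s$ and $\pi_i(s)$ together determine the dynamics at $s$. So $Y_i$ is a function of $(\pi_i(s),C_i(s))_s$ and private randomness, and Lemma 1 applies.

A state has a given type and rings in $[0,1]$ with probability at least $b/12$. By a Chernoff bound, every run, layer, and type has at least $bN/24$ such states, except with probability $8he^{-bN/96}=O(h/N)$. Outside this exception, the MDP is as described in **(b)** and $Y_i=Z_i$.

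To bound $\mathrm{TV}(Z_1,Z_2)$, consider one run. Condition on the number of states of each type in each layer, all of which are at least $bN/24$ except with probability $O(h/N)$. Drawing states without replacement changes the law of the run by $O(hn^2/N)$.

After this change, the types of the unvisited states in a layer are exchangeable, given $\pi_i$ and the entire past. Each new label is therefore uniform among the unvisited labels of its layer, whichever type was requested. The labels and the uniformly random table $\pi_i$ can thus be simulated without access to the MDP. What remains is one algorithm, the same for both $i$, that chooses relative actions and receives rewards according to $P_i$.

Given the earlier episodes and the algorithm's randomness, an episode's probability is its view multiplied by a factor that does not depend on $i$. By (8), its likelihood ratio lies in $[1-\xi,1+\xi]$, so its Kullback–Leibler divergence is at most $\xi^2$. The chain rule and Pinsker's inequality give

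$$\mathrm{TV}(Y_1,Y_2)\le\xi\sqrt{n/2}+O(hn^2/N).\tag{9}$$

For a faithful score, Lemma 1 and (9) imply

$$\tfrac34\le\tfrac{17}{32}+0.04+\xi\sqrt{n/2}+O(hn^2/N).$$

Hence, for an absolute constant $c>0$,

$$n\ge c\,\min\left\{\frac{(1-\gamma)^2}{\epsilon^2m_0^2},\ \sqrt{\frac Nh}\right\}.\tag{10}$$

If $\lambda\ne\frac12$, then $m_0\le\max\{\lambda,\frac12\}^{t+1}/|\lambda-\frac12|$. If $\lambda=\frac12$, then $m_0=(t+1)2^{-t}$. Taking $\lambda=\gamma$ gives the lower bound in (1). Taking $\lambda>\max\{\gamma,\frac12\}$ and using (5) gives (2).

**(d) The lower bound in (3).** States will now be revisited, so their visit counts must also be disguised. We use the following version of the moment matching in [8, 9].

**Lemma 2.** *For every integer $L\ge1$, there are distributions $\nu_1$ on $I=[1,9L^2]$ and $\nu_2$ on $\{0\}\cup I$ that have the same first $L$ moments, have mean at most $9$, and satisfy $\omega:=\nu_2(\{0\})\ge\frac19$.*

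*Proof.* Suppose that $|y/x+Q(x)|\le1$ for all $x\in I$, where $y\ge0$ and $Q$ is a polynomial of degree less than $L$. Then $|Q|\le y+1$ on $I$. Markov's inequality for polynomials, $\max_I|Q'|\le2(\deg Q)^2\max_I|Q|/|I|$, gives $|Q'|\le(y+1)/4$. Also $Q(2)-Q(1)\ge y/2-2$, and so $y\le9$.

The linear functional $y/x+Q\mapsto y$ thus has norm at most $9$ on a subspace of $C(I)$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\tau$ with $|\tau|(I)\le9$. Let $d\eta=d\tau/x$. Then $\int P\,d\eta=P(0)$ for every polynomial $P$ of degree at most $L$, and $\int x\,d|\eta|\le9$.

Consequently, $\eta^+$ has the same moments of orders $0,\dots,L$ as $\eta^-$ plus a unit mass at zero. Their common total mass lies in $[1,9]$. Normalizing them gives $\nu_1$ and $\nu_2$. ∎

Let $L=\lceil3\ln N\rceil$ and $b=1/(150L)$, and suppose that $n\le bN/8$. Below, $o(1)$ refers to $N\to\infty$. Set

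$$j=\lfloor\log_2N\rfloor,\qquad K=2^j,\qquad\zeta=\frac{\gamma^{t-j}}{1-\gamma}\le\frac{N^{-2}}{1-\gamma}.$$

Layers $0,\dots,j$ contain a complete binary tree, which the agent descends from the root by choosing actions. At an internal node $s$, action $\pi_1(s)$ pays a bonus of $1$ with probability $\zeta$. All other rewards before layer $t$ are zero. Each of the $K$ leaves begins its own corridor, which runs to layer $t-1$. Unused states terminate immediately.

In the layers before $t$, the policies $\pi_1$ and $\pi_2$ are independent uniform tables. The corridor that $\pi_i$ reaches leads to *lane $i$*, and all other corridors terminate. The two special corridors coincide with probability $1/K=o(1)$, in which case the MDP is arbitrary.

Each state in layers $t,\dots,h-1$ independently receives a uniform lane $i\in\{1,2\}$ and a number $x(s)\sim\nu_i$. Moving to lane $i$ selects a state of that lane with probability proportional to $x(s)+1$. (If a lane is empty in some layer, which has probability $o(1)$, the MDP is again arbitrary.) In that state, action $a$ pays $a\pi_i(s)w$, where the *mark* $w$ equals $1$ with probability $x(s)/(x(s)+1)$ and $-1$ otherwise. The agent then moves to the same lane in the next layer.

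In lane 2, the policies disagree exactly where $x(s)=0$. In lane 1, they disagree independently with probability $1-\omega$. In both lanes, $\pi_1(s)$ is a uniform sign, independent of the lane, $x(s)$, and whether the policies disagree. Disagreement has overall probability $\frac12$, so $\pi_1(s)$ and $\pi_2(s)$ are independent.

Within the lanes, actions do not affect transitions, and $\pi_1$ always takes an action with nonnegative mean reward. So it is optimal there, and the optimal values of the leaves lie in $[0,\zeta]$. If the optimal values in one layer of the tree lie in an interval of length $\zeta$, then the bonus makes $\pi_1$ optimal in the preceding layer, whose values again lie in such an interval. Thus $\pi_1$ is optimal everywhere.

By Hoeffding's inequality and $h\le N$, the following holds in every layer $k\ge t$ with probability $1-o(1)$: lane 2 has at least $N/20$ states with $x(s)=0$, and its total weight $\sum(x(s)+1)$ is at most $6N$. The policy $\pi_2$ loses at least $2$ in each state with $x(s)=0$. Hence $\Delta_k(\pi_2)\ge\frac1{60}$ for all $t\le k<h$.

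Define the *simplified* run $i$ by removing the bonuses and making every corridor terminate except that of $\pi_i$. The other policy's corridor is uniform and independent of this run. The real and simplified runs can therefore be coupled to agree, except with probability at most $nj\zeta+n/K+o(1)=o(1)$.

To generate the simplified run, give each state of lane $i$ two independent Poisson clocks. One has rate $bx(s)$ and mark $1$, and the other has rate $b$ and mark $-1$. Successive visits to lane $i$ in a layer use the owners and marks of successive rings there, which have the required law.

Let $C_i(s)$ record the marked rings of $s$ in $[0,1]$, with $C_i(s)=\emptyset$ if there are none or if $s$ is not in lane $i$. Let $Y_i$ be the output of the simplified run if these rings suffice, and $0$ otherwise. In each layer $k\ge t$, a state has $C_i(s)\ne\emptyset$ with probability at least $b/4$. So the rings suffice except with probability $2he^{-bN/32}=o(1)$.

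We also have $\Pr(C_i(s)\ne\emptyset)\le5b$, and $C_1(s)$ and $C_2(s)$ are never both nonempty. The conditional probability in Lemma 1 is thus at most $5b/(\frac14-5b)=o(1)$.

Finally, $Y_i$ is the same randomized function of $(\pi_i(s),C_i(s))_s$ for both $i$, and $\pi_i(s)$ is uniform and independent of $C_i(s)$. The laws of $C_1(s)$ and $C_2(s)$ differ only through the number of positive marks, which is Poisson with mean $bx$ for $x\sim\nu_i$. When we expand $e^{-bx}(bx)^u/u!$ in powers of $x$, Lemma 2 cancels every term of degree at most $L$. Therefore

$$\mathrm{TV}\big(C_1(s),C_2(s)\big)\le\sum_{u+v>L}\frac{(9L^2b)^{u+v}}{u!\,v!}=\sum_{m>L}\frac{(0.12L)^m}{m!}\le\sum_{m>L}e^{-m}\le N^{-3}.$$

Summing over at most $N^2$ states gives $\mathrm{TV}(Y_1,Y_2)\le1/N$. By Lemma 1, $\Pr(Z_1>Z_2)\le\frac{17}{32}+o(1)$, whereas faithfulness requires $\frac34-o(1)$. So $n^*>bN/8=\Omega(N/\log N)$ for all large $N$.

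**(e) The upper bounds.** The Bellman equations give $\Delta_k(\pi)\ge\gamma\Delta_{k+1}(\pi)$, and so

$$\rho(\pi^*)-\rho(\pi)\ge\gamma^t\Delta_t(\pi).$$

Let $d$ be the law of $S_t$ under uniformly random actions. Then $d(s)\ge2^{-t}\Pr(S_t{=}s\mid\pi)$, and so

$$\sum_sd(s)v^*(s)-\sum_sd(s)v_\pi(s)\ge2^{-t}\Delta_t(\pi).$$

Both $\rho(\pi)$ and $\sum_sd(s)v_\pi(s)$ have unbiased one-episode estimates bounded by $1/(1-\gamma)$. Use the one with the larger margin. By Chebyshev's inequality, the average of $\lceil8n_0/(1-\gamma)^2\rceil$ estimates is faithful. This completes (1).

For (3), let $e(s)=\max_aq_\pi(s,a)-v_\pi(s)\ge0$. As in the performance difference lemma [13],

$$v^*(s)-v_\pi(s)\le e(s)+\gamma\,\mathbf E\big[v^*(S')-v_\pi(S')\mid s,\pi^*\big],$$

where $S'$ is the next state. Choose a constant integer $m\ge1$ with $2\gamma^m/(1-\gamma)\le\epsilon/2$. Let $\mu$ be the law of the state reached by following $\pi$ for $t$ steps and then taking $J$ uniformly random actions, where $J$ is uniform on $\{0,\dots,m-1\}$. Iterating the last inequality $m$ times gives

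$$\Delta_t(\pi)\le m2^m\,\mathbf E_\mu[e(S)]+\epsilon/2 .$$

So $\mathbf E_\mu[e(S)]$ is at least $\epsilon/(m2^{m+1})$ when $\Delta_t(\pi)\ge\epsilon$, and it is zero when $\pi$ is optimal. It suffices to estimate it to a third of this threshold with probability $\frac78$, and to output the negated estimate. Now,

$$\mathbf E_\mu[e(S)]=\tfrac12\mathbf E_\mu\big|q_\pi(S,1)-q_\pi(S,-1)\big|+\mathbf E_\mu\Big[\tfrac12q_\pi(S,1)+\tfrac12q_\pi(S,-1)-v_\pi(S)\Big].$$

Averaging returns estimates the second term with a constant number of episodes.

For the first term, draw $S\sim\mu$, take action $a$, and follow $\pi$. Then draw a sign whose mean is $1-\gamma$ times the observed return from $S$. Let $Q_a$ be the joint law of $S$ and this sign. It is supported on at most $2(mN+1)$ points, one episode yields one sample from it, and

$$\|Q_1-Q_{-1}\|_1=(1-\gamma)\,\mathbf E_\mu\big|q_\pi(S,1)-q_\pi(S,-1)\big| .$$

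The $\ell_1$ distance between two unknown distributions on $M$ points can be estimated to any fixed additive accuracy, with any fixed confidence, from $O(M/\log M)$ independent samples of each [10, 11]. Hence $O(N/\log N)$ episodes suffice, with a constant that depends on $\gamma$ and $\epsilon$. This completes (3).

**(f) Gradients.** Let $F$ be any objective, scaled so that $F(\pi^*)\ge F(\pi)+1$ whenever $\pi^*$ is optimal and $\Delta_t(\pi)\ge\epsilon$. For deterministic $\pi$ and $\theta\in[0,1]$, let $\pi^\theta$ take the action $\pi(s)$ with probability $1-(1-\theta)^2/2$. For $\theta<1$, this family has Fisher information at most $4$ per step. So the expression for $\nabla f$ in [3], with sampled returns in place of action values, has second moment polynomial in $h$.

Suppose that, in every MDP and for every such family, $F(\pi^\theta)$ is absolutely continuous in $\theta$, and its derivative has an unbiased one-episode estimator with second moment at most $V>0$. Average $\lceil8V\rceil$ of these estimates, taken at independent uniform values of $\theta$. The result has mean $F(\pi)-F(\pi^0)$ and variance at most $\frac18$.

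The policy $\pi^0$ is the uniform policy for every $\pi$. By Chebyshev's inequality, the average is therefore a faithful score on deterministic policies. Parts **(b)**–**(d)** use only deterministic policies, so the lower bounds in (1), (2), and (3) all apply to $\lceil8V\rceil$.
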